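# Near-Optimal Label–Loss Trade-offs for Online Active Learning of Reject Option Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Shah and Manwani bounded the mistakes and rejections of an online active learner by the double ramp loss of a linear reject option classifier. Their bound covers only the queried trials, and its coefficient on the loss grows with the norm of the classifier. We give a randomized algorithm whose bound covers all trials, with a coefficient arbitrarily close to the best possible value 1/2.

We then determine the minimax excess loss up to logarithmic factors. With $T$ trials, rejection cost $d$, norm parameter $B$, benchmark loss $L$ and $Q$ labels in expectation, it is $B\sqrt L+BL/\sqrt{dQ}+B^2T/Q$, truncated at $dT$. If the learner may never exceed $Q$ labels, it is $B\sqrt{LT/Q}+B^2T/Q$ with the same truncation, which can be polynomially larger. The algorithm is explicit, but we do not claim that it runs in polynomial time.

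## 1 Introduction

A reject option classifier may decline to predict at a small fixed cost. This is useful when errors are expensive, as in screening, where a doubtful case can go to a specialist. Labels tend to be expensive in the same applications. We ask how many are needed to learn such a classifier from a stream.

Let $(\mathbf x_t,y_t)\in\mathbb R^n\times\{\pm1\}$, $t\in[T]$, be an arbitrary sequence fixed in advance, with $\|\mathbf x_t\|\le R$. In trial $t$ the learner sees $\mathbf x_t$ and outputs $\hat y_t\in\{+1,-1,0\}$, where $0$ means rejection. For a given $d\in(0,1/2)$, it incurs the loss
$$\ell_t=\mathbb I_{\{\hat y_t=-y_t\}}+d\,\mathbb I_{\{\hat y_t=0\}}.$$
It may then query $y_t$, and it receives no other feedback. We write $\mathrm{Loss}=\mathbb E\sum_t\ell_t$, and $\mathrm{Labels}$ for the expected number of queries.

The benchmark is a weight vector $\mathbf w$ with a rejection width $\rho\ge0$, scored by the double ramp loss (Manwani et al. 2015). Let $\mathrm{clip}$ denote projection onto $[0,1]$ and put $r(z)=\mathrm{clip}((1+z)/2)$. Then
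$$L_{dr}(z,\rho)=2d\,(1-r(z-\rho))+2(1-d)\,r(-z-\rho).$$
We compete with *half* of the cumulative loss,
$$L(\mathbf w,\rho)=\tfrac12\sum_tL_{dr}(y_t\,\mathbf w\cdot\mathbf x_t,\rho).$$
When $\|\mathbf w\|\le W$ is required, we put $B=WR$.

Shah and Manwani (2020) introduced this problem and the algorithm DRAL. Their main result (Theorem 3) bounds the mistakes, and likewise the rejections, *on queried trials* by
$$\alpha^2\|\mathbf w\|^2+(1-\alpha\rho)^2+\frac{2\eta\alpha}{m}\sum_tL_{dr}(y_t\,\mathbf w\cdot\mathbf x_t,\rho).$$
With their values of $\alpha$ and $m$, the coefficient $2\eta\alpha/m$ is at least $(B+\rho+1)/(4\rho+2)$ for every step size $\eta$.

Other work covers parts of the problem. The selective sampling Perceptron (Cesa-Bianchi, Gentile and Zaniboni 2006) controls all trials, but it is compared with the unbounded hinge loss and its label count depends on its own margins. When all labels are visible, sequential chaining gives regret of order $B\sqrt T$, up to logarithms, for non-convex Lipschitz losses (Rakhlin, Sridharan and Tewari 2015; Block, Dagan and Rakhlin 2021). Montasser, Shetty and Zhivotovskiy (2025) give dimension-dependent bounds against margin errors. For finitely many experts, uniform label sampling gives regret $\sqrt{LT/Q}+T/Q$ up to logarithms (Cesa-Bianchi, Lugosi and Stoltz 2005).

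Abstention has been studied online without a label budget (Cortes et al. 2018; Neu and Zhivotovskiy 2020). It has also been studied in active learning from i.i.d. data (Shekhar, Ghavamzadeh and Javidi 2021; Puchkin and Zhivotovskiy 2021; Zhu and Nowak 2022). To our knowledge, the trade-off between labels and excess loss over the double ramp benchmark was not known.

### Our Contributions

- We bound the loss on all trials, and the number of labels, for a new algorithm. The coefficient on $\sum_tL_{dr}$ can be any number above $1/2$ (Theorem 3).
- We prove a matching lower bound under an expected label budget. The match is up to a constant factor on separable and nearly separable data, and up to logarithms in general (Theorem 4).
- We find the rate under a hard cap on labels, again up to logarithms. It equals the uniform sampling rate, so the polynomial gain in Theorem 4 requires occasionally exceeding the budget (Theorem 5).
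- We give a global bound, free of logarithms, against the double sigmoid loss (Theorem 6).

## 2 Proposed Approach: Active Learning with a Random Step Size

As in standard reductions for ordinal labels, we split trial $t$ into two binary questions, "is $y_t=s$?" for $s=\pm1$. A wrong answer to question $(t,s)$ costs
$$c_{t,s}=d\ \text{ if } s=y_t,\qquad c_{t,s}=1-d\ \text{ otherwise}.$$
Given $(\mathbf w,\rho)$, a *threshold* $u\in\mathbb R$ answers yes when $s\,\mathbf w\cdot\mathbf x_t-\rho>u$. Since $r$ is the distribution function of the uniform law on $[-1,1]$,
$$L(\mathbf w,\rho)=\frac12\int_{-1}^1\sum_{t,s}c_{t,s}\,\mathbb I_{\{u\text{ is wrong on }(t,s)\}}\,du.\tag{1}$$

The learner keeps a distribution over experts $\mathbf v\in\mathbb R^{n+2}$. Define the unit vectors
$$\boldsymbol\xi_{t,s}=\tfrac1{\sqrt2}\Big(s\mathbf x_t/R,\ -1,\ \sqrt{1-\|\mathbf x_t\|^2/R^2}\Big).$$
Expert $\mathbf v$ answers yes when $\mathbf v\cdot\boldsymbol\xi_{t,s}>0$. Let $e_{t,s}(\mathbf v)\in\{0,1\}$ indicate that this answer is wrong.

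**Algorithm 1: Gaussian Active Learning (GAL)**

**Input:** $d$, $\kappa\in(0,1/8]$, $q\in(0,1]$. **Initialize:** $\mu_1=N(\mathbf 0,I)$.

For $t=1,\dots,T$:

1. For $s=\pm1$, let $p_{t,s}$ be the $\mu_t$-probability of yes. Put $V_t=\sum_sp_{t,s}(1-p_{t,s})$.
2. Answer yes to each question independently with probability $\mathrm{clip}\big(\frac{p_{t,s}-2\kappa}{1-4\kappa}\big)$. If exactly one $s$ receives yes, output it. Otherwise reject.
3. Query $y_t$ with probability $q_t=q(\kappa+V_t)$. If there is no query, set $\mu_{t+1}=\mu_t$.
4. If there is a query, put $A_t=\{s:\mathbb E_{\mu_t}e_{t,s}>2\kappa\}$ and $h_t=\sum_{s\in A_t}c_{t,s}e_{t,s}$, and set
$$d\mu_{t+1}\propto\exp\Big(-\frac{\kappa}{\kappa+V_t}\,h_t\Big)\,d\mu_t.$$

**Algorithm 2: Random Step Size Active Learning (RSAL)**

**Input:** $d$, an integer $K\ge1$, $q\in(0,1]$.

Draw $k\in[K]$ once, with probability proportional to $2^{-k}$. Run GAL with $\kappa=2^{k-K-3}$.

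Note that $q_t\le q$ in every trial. The algorithms depend on the instances only through inner products, so they also apply with kernels.

GAL is built from known ideas. Exponential weights with a variance-based query probability appears in Karimi et al. (2021) and Castro, Hellström and van Erven (2023). Comparison with a shifted Gaussian comes from PAC-Bayesian margin bounds (Langford and Shawe-Taylor 2002), and Kakade and Ng (2004) used it online. The new ingredients are the heavy-tailed choice of $\kappa$ and its analysis through Lemma 2.

### Mistake Bounds for RSAL

Two lemmas prepare the main bound. The first says that GAL competes with any Gaussian random threshold.

**Lemma 1.** *Fix $\mathbf w$, $\rho$, $\tau\in\mathbb R$ and $\sigma>0$. Let $P_{t,s}$ be the probability that a threshold drawn from $N(\tau,\sigma^2)$ is wrong on $(t,s)$. Then GAL satisfies*
$$(1-4\kappa)\,\mathrm{Loss}\le\sum_{t,s}c_{t,s}[P_{t,s}-\kappa]_++\frac{R^2\|\mathbf w\|^2+(\rho+\tau)^2}{\sigma^2q\kappa},$$
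$$\mathrm{Labels}\le q\Big(5\kappa T+\frac2d\,\mathrm{Loss}\Big).$$

See Appendix A for the proof. The threshold in (1) is uniform, and near $\pm1$ it can be imitated only by narrow Gaussians. These need a large $\kappa$, and hence many labels. However, only a fraction $2^{-k}$ of the thresholds lie within $2^{-k}$ of an endpoint. The next lemma lets us pay for that resolution with probability about $2^{-k}$.

**Lemma 2.** *Let $F\ge0$ be bounded and measurable with $\int F=2L$. For $k\in[K]$ put*
$$I_k=[-1+2^{-k},\,1-2^{-k}],\qquad\sigma_k^2=\frac{4^{-k}}{6K}.$$
*Let $F_k$ be the convolution of $F$ with $N(0,\sigma_k^2)$, and let $m_k=\min_{I_k}F_k$. Then $m_k\le2L$ for all $k$, and*
$$\sum_{k=1}^K2^{-k}m_k\le\big(1+(K-1)2^{-K}\big)L.$$

Appendix B contains the proof. Together the lemmas give our main bound.

**Theorem 3.** *For every sequence, every $\mathbf w$ and every $\rho\ge0$, RSAL satisfies the following.*

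1. *The expected number of mistakes plus $d$ times the expected number of rejections, over all trials, is*
$$\mathrm{Loss}\le\Big(\frac12+\frac{3K}{2^{K}}\Big)\sum_tL_{dr}(y_t\,\mathbf w\cdot\mathbf x_t,\rho)+\frac{192K^22^K}{q}\Big(R^2\|\mathbf w\|^2+(\rho+1)^2\Big).$$
2. *The expected number of queries is*
$$\mathrm{Labels}\le q\,\min\Big\{T,\ \frac{5K}{4\cdot2^{K}}\,T+\frac2d\,\mathrm{Loss}\Big\}.$$

We prove this in Appendix C. The additive term is independent of $T$, $n$ and $d$, and the algorithm does not need $W$. Taking $K=5$ already brings the coefficient below $1$.

No coefficient below $1/2$ is possible with an additive term $o(T)$. On fair coin labels every learner has expected loss at least $dT$, while $L(\mathbf 0,1)=dT$.

## 3 Minimax Trade-off Between Loss and Labels

Fix $B\ge7$, integers $T\ge2$ and $Q\in[T]$, and $L\in[0,dT]$. For a sequence, define
$$L^*=\min_{\|\mathbf w\|\le W,\ \rho\ge0}L(\mathbf w,\rho).$$
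Call the sequence *admissible* if $L^*\le L$. Every $\rho\ge B+1$ gives loss exactly $dT$, so $L=dT$ admits all sequences. Put
$$D=\frac{B^2T}{Q},\qquad\Lambda=\log_2\Big(2+\frac LD\Big).$$
The letters $c$ and $C$ denote positive absolute constants whose values may change. Minimax values are taken in the worst case over the dimension $n$.

### Expected Label Budget

Let $\mathcal E_{\rm exp}$ be the minimax value of $\mathrm{Loss}-L^*$ over admissible sequences, among learners with $\mathrm{Labels}\le Q$ on each such sequence.

**Theorem 4.** *Let*
$$\Gamma=B\sqrt L+\frac{BL}{\sqrt{dQ}}+\frac{B^2T}{Q}.$$
*Then*
$$c\,\min\{dT,\Gamma\}\ \le\ \mathcal E_{\rm exp}\ \le\ \min\{dT,\ C\Lambda^3\Gamma\}.$$

Appendix D gives the proof. The first term of $\Gamma$ remains even when all labels are seen. The second is the cost of deciding between predicting and rejecting on noisy instances. The third is the cost of finding errors that the learner makes confidently. When $L=O(D)$, and in particular on separable data, the bounds agree up to a constant factor.

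### Hard Label Cap

Define $\mathcal E_{\rm cap}$ in the same way for learners that make at most $Q$ queries with probability one.

**Theorem 5.** *We have*
$$c\,\min\Big\{dT,\ D+\frac{\sqrt{LD}}{(\ln T)^{7/2}}\Big\}\ \le\ \mathcal E_{\rm cap}\ \le\ \min\Big\{dT,\ C\Lambda^2\big(D+\sqrt{LD}\big)\Big\}.$$

This is proved in Appendix E. For example, fix $B$ and $d$ and take $L$ and $Q$ of order $T^{2/3}$. Up to logarithms, $\mathcal E_{\rm exp}$ is then $T^{1/3}$, the same as with all $T$ labels, whereas $\mathcal E_{\rm cap}$ is $T^{1/2}$.

## 4 Bounds for the Double Sigmoid Loss

Shah and Manwani also introduced the loss
$$L_{ds}(z,\rho)=\frac{2d}{1+e^{\gamma(z-\rho)}}+\frac{2(1-d)}{1+e^{\gamma(z+\rho)}}.$$
For their second algorithm, they bounded the sum of its squared gradient norms by $O(T)$. GAL competes with the global minimizer of this loss, and a fixed $\kappa$ suffices.

**Theorem 6.** *For every sequence and all $\mathbf w$, $\rho\ge0$ and $\gamma>0$, GAL obeys the label bound of Lemma 1 and*
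$$\mathrm{Loss}\le\Big(\frac12+4\kappa\Big)\sum_tL_{ds}(y_t\,\mathbf w\cdot\mathbf x_t,\rho)+\frac{\gamma^2(R^2\|\mathbf w\|^2+\rho^2)}{q\kappa}.$$

See Appendix F for the proof.

## 5 Conclusion

We have determined, up to logarithms, how closely an online active learner can approach half the double ramp loss of the best linear reject option classifier. The answer depends polynomially on whether the label budget holds in expectation or with certainty.

The exact logarithmic factors remain open. Our guarantees hold in expectation on sequences fixed in advance. DRAL is deterministic and fast, while RSAL is randomized and requires integrals for which we know no polynomial-time method.

## Appendix A: Proof of Lemma 1

The sequence is fixed, so $A_t$ and $h_t$ can be defined in every trial, queried or not. They are determined by the coins of earlier trials. Let $\mathbb E_t$ denote expectation given those coins, and put
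$$\bar e_{t,s}=\mathbb E_{\mu_t}e_{t,s},\qquad\bar h_t=\mathbb E_{\mu_t}h_t,\qquad M_t=\sum_{s\in A_t}c_{t,s}.$$

**One trial.** The learner is wrong on $(t,s)$ with probability $\mathrm{clip}\big(\frac{\bar e_{t,s}-2\kappa}{1-4\kappa}\big)$. Checking the four pairs of answers shows that $\ell_t$ is at most the total cost of the wrong answers, and that $\ell_t\ge d$ if either answer is wrong. Hence
$$(1-4\kappa)\,\mathbb E_t\ell_t\le\bar h_t-2\kappa M_t,\qquad\bar e_{t,s}\le2\kappa+\mathbb E_t\ell_t/d.\tag{2}$$
Since $p_{t,s}(1-p_{t,s})\le\bar e_{t,s}$, we get $q_t\le q(5\kappa+2\,\mathbb E_t\ell_t/d)$. Summing and taking expectations proves the label bound.

**The potential.** Let $Z_t$ indicate a query, and put $a_t=\kappa/(\kappa+V_t)\le1$, so that $q_ta_t=q\kappa$. For any fixed distribution $\nu$, telescoping and the variational formula for relative entropy give
$$\sum_t-\ln\mathbb E_{\mu_t}e^{-Z_ta_th_t}=-\ln\mathbb E_{\mu_1}e^{-\sum_tZ_ta_th_t}\le\sum_tZ_ta_t\,\mathbb E_\nu h_t+\mathrm{KL}(\nu\|\mu_1).\tag{3}$$
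As $\sum_sc_{t,s}=1$, convexity of the variance gives $\mathrm{Var}_{\mu_t}h_t\le M_tV_t$. We also have $h_t\in[0,1]$, and $e^x\le1+x+x^2$ for $x\le1$. Therefore
$$-\ln\mathbb E_{\mu_t}e^{-a_th_t}\ge a_t\bar h_t-a_t^2M_tV_t\ge a_t(\bar h_t-\kappa M_t).$$
Take expectations in (3), divide by $q\kappa$ and use (2). This yields
$$(1-4\kappa)\,\mathrm{Loss}\le\mathbb E\sum_t\sum_{s\in A_t}c_{t,s}\big(\mathbb E_\nu e_{t,s}-\kappa\big)+\frac{\mathrm{KL}(\nu\|\mu_1)}{q\kappa}.$$

**The comparator.** Choose $\nu=N(\boldsymbol\theta/\sigma,I)$ with $\boldsymbol\theta=\sqrt2\,(R\mathbf w,\rho+\tau,0)$. Under $\nu$, the variable $\sigma\,\mathbf v\cdot\boldsymbol\xi_{t,s}$ has law $N(s\,\mathbf w\cdot\mathbf x_t-\rho-\tau,\sigma^2)$. Thus $\mathbb E_\nu e_{t,s}=P_{t,s}$. Finally, $\mathrm{KL}(\nu\|\mu_1)=\|\boldsymbol\theta\|^2/(2\sigma^2)$, and taking positive parts completes the proof. ∎

## Appendix B: Proof of Lemma 2

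Let $J_k=\int_{I_k}F_k$. Since $\int F_k=2L$ and $|I_k|\ge1$, we have $m_k\le J_k\le2L$.

For $k\ge2$, let $g$ be the convolution of the indicator of $I_{k-1}$ with $N(0,3\sigma_k^2)$. Because $\sigma_{k-1}^2=\sigma_k^2+3\sigma_k^2$, we have $J_{k-1}=\int F_k\,g$. Moreover $0\le g\le1$, and
$$\int_{I_k}(1-g)\ge|I_k|-|I_{k-1}|=2^{1-k}.$$
A point outside $I_k$ is at distance at least $2^{-k}$ from $I_{k-1}$. At such a point,
$$g\le\exp\big(-4^{-k}/(6\sigma_k^2)\big)=e^{-K}\le2^{-K}.$$
It follows that
$$J_k-J_{k-1}=\int_{I_k}F_k(1-g)-\int_{\mathbb R\setminus I_k}F_k\,g\ \ge\ 2^{1-k}m_k-2^{1-K}L.$$
Sum over $k=2,\dots,K$, use $J_1\ge m_1$ and $J_K\le2L$, and divide by $2$. ∎

## Appendix C: Proof of Theorem 3

Write $\delta=2^{-K}$, $L=L(\mathbf w,\rho)$ and $N=R^2\|\mathbf w\|^2+(\rho+1)^2$. RSAL picks $\kappa_k=2^k\delta/8$ with probability $\pi_k=2^{-k}/(1-\delta)\le2^{1-k}$. Hence
$$\sum_k\pi_k\kappa_k\le K\delta/4.\tag{4}$$
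Part 2 follows from $q_t\le q$ and from averaging the label bound of Lemma 1.

For part 1, let $F$ be the integrand in (1) on $[-1,1]$, and zero elsewhere. Then $\int F=2L$. Given $k$, let $\tau\in I_k$ minimize $F_k$, and let $X\sim N(\tau,\sigma_k^2)$. We have
$$\Pr(|X|>1)\le2e^{-3K}\le2^{-K-2}\le\kappa_k.$$
So $[P_{t,s}-\kappa_k]_+$ is at most the probability that $X$ lies in $[-1,1]$ and is wrong on $(t,s)$. The sum in Lemma 1 is therefore at most $\mathbb EF(X)=m_k$.

Now use $1/(1-4\kappa_k)\le1+8\kappa_k\le2$ and $m_k\le2L$. The expected loss given $k$ is at most
$$m_k+16\kappa_kL+\frac{96K2^kN}{q\delta}.$$
By Lemma 2,
$$\sum_k\pi_km_k\le\frac{1+(K-1)\delta}{1-\delta}\,L\le(1+2K\delta)L.$$
Averaging over $k$ and using (4) gives
$$\mathrm{Loss}\le(1+6K\delta)L+\frac{192K^2N}{q\delta}.\qquad∎$$

## Appendix D: Proof of Theorem 4

### Upper bound

Always rejecting uses no labels and has loss $dT$. Put $a=dQ/B^2$. Since $dT=aD\le a\Gamma$, we may assume that $a$ exceeds a large absolute constant.

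The minimum defining $L^*$ is attained with $\rho\le B+1$, and $B^2+(B+2)^2\le3B^2$. With $\delta=2^{-K}$, Theorem 3 gives, on admissible sequences,
$$\mathrm{Loss}-L^*\le6K\delta L+\frac{576K^2B^2}{q\delta}.\tag{5}$$
Since $K\delta\le1/2$, it also gives
$$\mathrm{Labels}\le\frac54qK\delta T+\frac{8qL}{d}+\frac{1152K^2B^2}{d\delta}.\tag{6}$$

Let $K$ be the least positive integer with $\delta L\le\Gamma$. Then $1/\delta\le2\max\{1,L/\Gamma\}$ and $K\le2\Lambda$. Set
$$q=\min\Big\{1,\ \frac{Q}{4K\delta T},\ \frac{dQ}{24L}\Big\},$$
omitting the last entry if $L=0$.

The first two terms of (6) are each at most $Q/3$. Since $L/\Gamma\le\sqrt a$, the third is at most $2304\,Q\log_2^2(2\sqrt a)/\sqrt a$, which is at most $Q/3$ for large $a$. So the budget is met.

Next, $B^2\le\Gamma$ and $B^2L\le\Gamma^2$ give $B^2/\delta\le2\Gamma$. Likewise, $B^2L/(dQ)\le D$ and $B^2L^2/(dQ)\le\Gamma^2$ give $B^2L/(dQ\delta)\le2\Gamma$. Hence
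$$\frac{B^2}{q\delta}\le\max\{2\Gamma,\ 4KD,\ 48\Gamma\},$$
and (5) is at most $CK^3\Gamma$.

### Lower bound

Let $b=\lfloor B^2/40\rfloor\ge B^2/80$, and let $\mathbf x^{(i)}=R(\mathbf e_0+\mathbf e_i)/\sqrt2$ for orthonormal $\mathbf e_0,\mathbf e_1,\dots$. Take any outputs $o_i\in\{+1,-1,0\}$, at most $b$ of which differ from $+1$. The vector
$$\mathbf w=\frac{2\sqrt2}{R}\Big(\mathbf e_0+\sum_i(o_i-1)\mathbf e_i\Big)$$
has $\mathbf w\cdot\mathbf x^{(i)}=2o_i$ and $R^2\|\mathbf w\|^2\le8+32b\le B^2$. With $\rho=1$, half its double ramp loss on $\mathbf x^{(i)}$ equals the loss of outputting $o_i$. Thus $L^*$ is at most the loss of any such rule.

We use two random sequences. Both are always admissible.

**Rare negative blocks.** This is the standard hidden exception construction (Dasgupta 2005; Hanneke and Yang 2021). Put
$$J=\min\{T,4Q\},\qquad m=\lfloor T/J\rfloor,\qquad\varepsilon=\min\{d,\ b/(2J)\}.$$
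Block $i\le J$ repeats $\mathbf x^{(i)}$ for $m$ trials. Any remaining trials use $(\mathbf x^{(J+1)},+1)$. Mark each block independently with probability $\varepsilon$, and call a block *live* if fewer than $b$ earlier blocks are marked. Live marked blocks have label $-1$ and all others have label $+1$. Then $L^*=0$. By Markov's inequality, each block is live with probability at least $1/2$.

Condition on the learner's coins and on the earlier marks. In a live block, the learner's behavior is independent of the mark until its first query there is answered. Each trial up to and including that query therefore has expected loss at least $\min\{\varepsilon,d,1-\varepsilon\}=\varepsilon$.

If $m=1$, this covers every trial of every live block. Otherwise $J=4Q$, and in expectation at least $J/2-Q=J/4$ live blocks receive no query. In both cases,
$$\mathcal E_{\rm exp}\ge\varepsilon mJ/4\ge\varepsilon T/8\ge c\min\{dT,D\}.\tag{7}$$

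If $dQ<b$, then $dT\le D$. If $dQ\ge b$ and $L<2b$, then $\Gamma\le3D$. Inequality (7) settles both cases, so assume $dQ\ge b$ and $L\ge2b$.

**Noisy blocks.** We use Assouad's method, as in the active learning lower bounds of Kääriäinen (2006) and Beygelzimer, Dasgupta and Langford (2009). Now let $m=\lfloor L/(db)\rfloor$, so that $L/2\le dbm\le L$ and $bm\le T$. Present each of $\mathbf x^{(1)},\dots,\mathbf x^{(b)}$ for $m$ trials, and fill the rest with $(\mathbf x^{(b+1)},+1)$. Rejecting the first $b$ instances shows that $L^*\le L$. Put
$$Q'=\min\{Q,bm\},\qquad\Delta=\tfrac14\sqrt{b/(dQ')}\le\tfrac14.$$
Draw $\omega\in\{\pm1\}^b$ uniformly. Give each occurrence of $\mathbf x^{(i)}$ the label $-1$ independently with probability $d(1+\omega_i\Delta)$.

Read the output $+1$ on $\mathbf x^{(i)}$ as the guess $\omega_i=-1$, and any other output as the guess $\omega_i=+1$. A wrong guess costs at least $d\Delta$ more in expectation than the best output given $\omega$. The best outputs form a rule of the kind described above.

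Let $P_\omega$ be the law of the learner's coins and observations. Let $\omega^i$ be $\omega$ with coordinate $i$ flipped, and let $N_i$ count the queries on $\mathbf x^{(i)}$. The chain rule and the Bernoulli bound $\mathrm{KL}(p\|p')\le(p-p')^2/(p'(1-p'))$ give
$$\mathrm{KL}(P_\omega\|P_{\omega^i})\le15\,d\Delta^2\,\mathbb E_\omega N_i.$$
Also $\sum_{i\le b}\mathbb E_\omega N_i\le Q'$. By the inequalities of Pinsker and Jensen, the total variation distance between $P_\omega$ and $P_{\omega^i}$, averaged over $i$ and $\omega$, is at most $\sqrt{15/32}<5/7$. So in expectation at least $1/7$ of the $bm$ guesses are wrong, and
$$\mathcal E_{\rm exp}\ge\frac{d\Delta bm}{7}\ge\frac1{56}\max\Big\{L\sqrt{\frac{b}{dQ}},\ \sqrt{bL}\Big\}.$$
Together with (7), this proves the theorem. ∎

## Appendix E: Proof of Theorem 5

### Upper bound

Always rejecting again gives $dT$. For the other bound, put $\Gamma'=D+\sqrt{LD}$. Run RSAL with $q=Q/(2T)$ and the least $K\ge1$ such that $2^{-K}L\le\Gamma'$. Then $K\le2\Lambda$ and $2^KD\le2\Gamma'$, so (5) is at most $C\Lambda^2\Gamma'$.

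Once $Q$ labels have been used, stop querying and reject. Since $q_t\le q$, this happens with probability at most $(1+q)^T2^{-Q}\le e^{-Q/6}$. The added expected loss is at most $dTe^{-Q/6}\le D$.

### Lower bound

We hide a direction that determines rare negative labels. The benchmark saves a small amount on these labels, while a capped learner never sees enough of them to save a comparable amount.

Let $\mathsf G$ be the standard Gaussian measure on $\mathbb R^n$, and put $\lambda=\ln T$. The following lemma is a simple one-sided relative of the sampling theorem of Klartag and Regev (2011).

**Lemma 7.** *Let $T\ge3$, $1\le\beta\le\sqrt{2\lambda}$, $\varepsilon=e^{-\beta^2/2}$, $m\ge3\lambda$ and $n\ge432\,m\lambda^5$. For a unit vector $\mathbf v$, let $H_{\mathbf v}=\{\mathbf g:\mathbf v\cdot\mathbf g\ge\beta\}$. Call $\mathbf v$ good for a measurable set $A$ if*
$$\mathsf G(A\cap H_{\mathbf v})\le9\varepsilon\,\mathsf G(A)+T^{-2}.$$
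*For every $A$, a uniformly random unit vector is good with probability at least $1-T^{-3m}$.*

*Proof.* Suppose that the set $\mathcal B$ of vectors that are not good has measure greater than $T^{-3m}$. Then $\mathsf G(A)\ge T^{-2}$. Put $j=\lceil2\lambda\rceil\le3\lambda$ and $\zeta=1/(6\lambda^2)$, so that $j\zeta\le\beta^{-2}$. Draw $\mathbf v_1,\dots,\mathbf v_j$ independently and uniformly from $\mathcal B$.

For a unit vector $\mathbf e$, the spherical cap $\{\mathbf v:\mathbf v\cdot\mathbf e>\zeta\}$ has measure at most $e^{-n\zeta^2/2}\le T^{-6m}$ (Ball 1997). So the probability that some pair of the $\mathbf v_i$ has inner product above $\zeta$ is at most
$$j^2T^{-3m}\le T^{-j}\le\varepsilon^j.$$
Otherwise $\|\sum_i\mathbf v_i\|^2\le j(1+\beta^{-2})$. The Gaussian tail bound for $\sum_i\mathbf v_i\cdot\mathbf g$ then gives
$$\mathsf G\Big(\bigcap_iH_{\mathbf v_i}\Big)\le\exp\Big(-\frac{j\beta^2}{2(1+\beta^{-2})}\Big)\le(\sqrt e\,\varepsilon)^j.$$

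Thus $p(\mathbf g)=\Pr(\mathbf g\in H_{\mathbf v_1})$ satisfies $\int p^j\,d\mathsf G\le(3\varepsilon)^j$. By Hölder's inequality,
$$\mathbb E\,\mathsf G(A\cap H_{\mathbf v_1})=\int_Ap\,d\mathsf G\le3\varepsilon\,\mathsf G(A)^{1-1/j}\le3e\,\varepsilon\,\mathsf G(A).$$
This contradicts the definition of $\mathcal B$. ∎

Since $\mathcal E_{\rm cap}\ge\mathcal E_{\rm exp}$, inequality (7) proves the claim when $L\le D\lambda^7$ or when $T$ is bounded by a constant. So assume that $L>D\lambda^7$ and $T$ is large. Put
$$\varepsilon=\frac{L}{100T},\qquad\beta=\sqrt{2\ln(1/\varepsilon)},\qquad m=\lceil34\varepsilon Q\rceil,\qquad n=\lceil432\,m\lambda^5\rceil.$$
Then $1/T\le\varepsilon\le d/100$ and $\varepsilon Q=B^2L/(100D)\ge\lambda$. Lemma 7 therefore applies.

**The sequence.** Draw a uniform unit vector $\mathbf v$ and independent $\mathbf g_1,\dots,\mathbf g_T\sim\mathsf G$. In dimension $n+1$, set
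$$\mathbf x_t=R\Big(\frac1{\sqrt2},\ \frac{\mathbf g_t}{2\sqrt n}\Big),\qquad y_t=-1\iff\mathbf g_t\in H_{\mathbf v}.$$
Let $T_-$ be the number of negative labels.

**The benchmark.** Let $u=B/(8\sqrt n)$. This is of order $\sqrt{D/L}\,\lambda^{-5/2}$, so $u\beta\le1$. Take $\rho=1$ and
$$\mathbf w=\frac1R\big(2\sqrt2\,(1+u\beta),\ -B\mathbf v/2\big).$$
Then $R^2\|\mathbf w\|^2\le32+B^2/4\le B^2$, and $\mathbf w\cdot\mathbf x_t=2-2u(\mathbf v\cdot\mathbf g_t-\beta)$.

Half the double ramp loss is zero on positive examples. On negative examples it is at most $1-\frac12\min\{1,u(\mathbf v\cdot\mathbf g_t-\beta)\}$. Integrating the normal density over $[\beta+1/\beta,\beta+2/\beta]$ gives $\Pr(\mathbf v\cdot\mathbf g_t\ge\beta+1/\beta)\ge c\varepsilon/\beta$. Hence $L(\mathbf w,1)\le T_-$, and
$$\mathbb E\big[T_--L(\mathbf w,1)\big]\ge\frac{cT\varepsilon u}{\beta^2}\ge c\sqrt{LD}\,\lambda^{-7/2}.\tag{8}$$

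By Chernoff bounds, with probability at least $1-Te^{-n/8}-e^{-L}\ge1-2T^{-2}$, we have $\|\mathbf g_t\|^2\le2n$ for all $t$ and $T_-\le L$. On this event $\|\mathbf x_t\|\le R$ for all $t$, and the sequence is admissible.

**The learner.** Extend the learner to all other sequences in any way that respects the cap, and fix its coins. In trial $t$, its history determines two sets of values of $\mathbf g_t$: the set $U_t$ on which it queries, and the set $U'_t$ on which its output is not $+1$. Let $E_t$ be the event that $\mathbf v$ is good for both. We claim that
$$\Pr(E_1\cap\dots\cap E_T)\ge1-3T^{-2}.\tag{9}$$

For each $t$ and each $I\subseteq[t-1]$ with $|I|\le m$, simulate the learner on $\mathbf g_1,\dots,\mathbf g_{t-1}$. Answer its queries with $-1$ at times in $I$ and with $+1$ at other times. This produces at most $2T(T+1)^m$ candidate sets, all independent of $\mathbf v$. By Lemma 7 and a union bound, $\mathbf v$ is good for all of them with probability at least $1-T^{-2}$.

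Let $Z_t$ indicate a query, and put $Y_t=Z_t\,\mathbb I_{E_t}\,\mathbb I_{\{y_t=-1\}}$. Let $\mathbb E_t$ now denote expectation given $\mathbf v,\mathbf g_1,\dots,\mathbf g_{t-1}$, which determine $E_t$. The definition of good gives $\mathbb E_tY_t\le9\varepsilon\,\mathbb E_tZ_t+T^{-2}$. Therefore
$$\mathbb E_te^{Y_t-32\varepsilon Z_t}\le1-16\varepsilon\,\mathbb E_tZ_t+(e-1)\,\mathbb E_tY_t\le1+2T^{-2}.$$
The hard cap gives $\sum_tZ_t\le Q$, so $\mathbb Ee^{\sum_tY_t}\le2e^{32\varepsilon Q}$. As $m\ge32\varepsilon Q+2\lambda$, we have $\sum_tY_t\le m$ with probability at least $1-2T^{-2}$.

Suppose that $\mathbf v$ is good for all candidate sets and that $\sum_tY_t\le m$. If $E_1,\dots,E_{t-1}$ hold, the learner has seen $\sum_{i<t}Y_i\le m$ negative labels before trial $t$. Then $U_t$ and $U_t'$ are candidate sets, so $E_t$ holds. Induction proves (9).

In every trial,
$$\ell_t-\mathbb I_{\{y_t=-1\}}\ge\mathbb I_{\{\mathbf g_t\in U_t'\}}\big(d-2\,\mathbb I_{\{y_t=-1\}}\big).$$
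On $E_t$, the right side has conditional expectation at least $(d-18\varepsilon)\mathsf G(U_t')-2T^{-2}\ge-2T^{-2}$. The left side is always at least $-1$. By (9),
$$\mathbb E\sum_t\ell_t\ge\mathbb ET_--5/T.$$

Average over the learner's coins and combine with (8). Sequences that are not admissible contribute at most $2/T$ to the expected excess. Hence some admissible sequence has
$$\mathrm{Loss}-L^*\ge c\sqrt{LD}\,\lambda^{-7/2}-7/T.$$
Since $\sqrt{LD}\,\lambda^{-7/2}\ge D\ge49$ and $T$ is large, the theorem follows. ∎

## Appendix F: Proof of Theorem 6

Let $X$ be a standard logistic variable. As in (1), $\frac12\sum_tL_{ds}$ is the expected total cost of the random threshold $X/\gamma$. Andrews and Mallows (1974) showed that $X$ has the law of $SG$, where $G$ is standard normal and $S>0$ is independent of $G$.

The logistic density is $\frac14-\frac{x^2}{16}+O(x^4)$ near zero, and it equals $\mathbb E\big[S^{-1}e^{-x^2/(2S^2)}\big]/\sqrt{2\pi}$. Comparing the two expressions as $x\to0$, by monotone convergence, gives
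$$\mathbb ES^{-1}=\frac{\sqrt{2\pi}}4,\qquad\mathbb ES^{-3}=\frac{\sqrt{2\pi}}8.$$
By Cauchy–Schwarz, $\mathbb ES^{-2}\le\sqrt\pi/4<1/2$.

Apply Lemma 1 with $\tau=0$ and $\sigma=S/\gamma$, and average over $S$. This gives
$$(1-4\kappa)\,\mathrm{Loss}\le\frac12\sum_tL_{ds}(y_t\,\mathbf w\cdot\mathbf x_t,\rho)+\frac{\gamma^2(R^2\|\mathbf w\|^2+\rho^2)}{2q\kappa}.$$
The claim follows from $1/(1-4\kappa)\le1+8\kappa\le2$. ∎
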